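\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[T1]{fontenc}
\usepackage{hyperref}
\usepackage{indentfirst}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem*{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}
\newtheorem{definition}{Definition}[section]

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\uut}{\mathbf{t}}

\title{A short proof of $e$-variable-approximability\\ for distribution classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Potapov and Kalnishkan showed that, for seven standard families of
distributions, arbitrary $e$-variables for the points of a net can be
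combined into an $e$-variable for the whole family at the cost of a constant
factor. From this they derived formulas for the randomness tests of such
families.

We give a simpler proof. Near a net point, the likelihood ratio is at most a
constant times the probability of a slightly larger neighbourhood. These
neighbourhoods cover the sample space at most five times, so their
probabilities add up to at most five. No divergences or tail estimates are
needed.

The argument allows several net points to be used at once, so the formulas
for randomness tests follow without interpolation.
\end{abstract}

\section{Introduction}

\subsection{History}

Suppose that we have an $e$-variable for each member of a parametric family
and want one for the family as a whole. It is natural to estimate the
parameter and use the $e$-variable attached to the estimate. This uses the
data twice, but if the estimate is rounded coarsely enough, division by a
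constant may restore validity.

For the Bernoulli and binomial models this was found by Vovk, in the language
of randomness deficiency (\cite{Vovk97,Vovk16}; see also
\cite[Theorem 18]{Vovk20}). His proof uses the exponential decay of the
likelihood as the parameter moves away from the estimate.

Potapov and Kalnishkan \cite{PK} named the property
\emph{$e$-variable-approximability}. Their Theorem 3 asserts it for binomial,
Poisson and Cauchy distributions, for two uniform families and for two normal
families. They use it to obtain an interpolated version (their Theorem 4) and
explicit randomness tests for classes of distributions (their Theorems 5 and
6), a subject studied in general in \cite{BGHRS}.

Outside the uniform cases, the proof in \cite{PK} also rests on decay. The
log-likelihood ratio is written as a difference of two divergences. One is
bounded on each cell of the estimator, the other is shown to grow along the
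net, and the resulting series is summed. For exponential families the growth
comes from a Pythagorean inequality and from estimates of the
Kullback--Leibler divergence between adjacent net points.

\subsection{Our contribution}

We prove Theorems 3--6 of \cite{PK} without estimating any decay. The series
in question is dominated, term by term, by the probabilities of sets with
bounded overlap. For the four exponential families, all we need to know about
the unknown true distribution is that its likelihood ratio to a net point is
monotone. The remaining condition concerns one net distribution at a time and
comes from the central limit theorem.

Our Theorem \ref{thm:main} is somewhat stronger than \cite[Theorem 3]{PK},
since it bounds the \emph{sum} of the $e$-variables at all net points near
the estimate. This removes three further steps of \cite{PK} from the passage
to randomness tests: interpolation, the splitting into even and odd net
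points, and the comparison of universal tests at adjacent parameters. We also
prove the binomial case, which \cite{PK} states without a separate proof,
with a factor independent of the number of trials.

The ingredients are classical. The initial change of measure is that of
\cite{PK}. Monotone likelihood ratios were studied by Karlin and Rubin
\cite{KR}, and are used for $e$-variables with one-sided nulls in \cite{GK}.
Our coordinates for the exponential families are the usual
variance-stabilising transformations. A lower bound on the probability that
the estimate falls near the parameter appears, alongside likelihood decay, in
\cite[Appendix C]{Vovk16}. Bounding local maxima by local integrals and then
summing is familiar from the Plancherel--P\'olya inequality \cite{PP}.

\section{Preliminaries}

\subsection{E-variables}

\begin{definition}
An \emph{$e$-variable} for a set $\cP$ of distributions on $\mathcal X$ is a
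measurable function $e:\mathcal X\to[0,\infty]$ with $\EE_\PP e\le1$ for all
$\PP\in\cP$.
\end{definition}

\subsection{Computable and semicomputable functions}\label{sec:comp}

Computability is needed only in Section \ref{sec:rand}. We work on computable
metric spaces, with the L\'evy--Prokhorov metric on probability measures. A
function $g$ is \emph{lower semicomputable} (l.s.c.) if the sets $\{g>r\}$
are effectively open, uniformly in rational $r$. A family
$\{\PP_\theta\}_{\theta\in\Theta}$ is \emph{computable} if the map
$\theta\mapsto\PP_\theta$ is.

We use two basic facts (\cite{Gacs05,HR}). Every non-negative l.s.c.\
function $g(x,y)$ is the limit of a non-decreasing, uniformly computable
sequence of functions $g_k$ with $0\le g_k\le k$. For such a sequence,
$\EE_\PP g_k(X,y)$ is a computable function of $(k,\PP,y)$.

\subsection{Randomness tests}

\begin{definition}
A \emph{uniform randomness test} is an l.s.c.\ function $f(x\mid\PP,y)$ such
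that $f(\cdot\mid\PP,y)$ is an $e$-variable for $\{\PP\}$ for every
distribution $\PP$ and every auxiliary input $y$.
\end{definition}

There is a \emph{universal} uniform test $\uut$, meaning that
$f\le^\times\uut$ for each uniform test $f$ (\cite{Levin,Gacs05,HR}). We fix
one. The test for a class $\cP$ is the \emph{$\inf$-projection}
\[
  \uut^{\cP}(x\mid y)=\inf_{\PP\in\cP}\uut(x\mid\PP,y).
\]

\subsection{Organisation}

Section \ref{sec:approx} contains the results on $e$-variables, and Section
\ref{sec:rand} applies them to randomness tests. Section \ref{sec:disc}
discusses the constants. The appendices contain the notation and the proofs
of the lemmas and of Theorem \ref{thm:main}.

\section{$E$-variable-approximability}\label{sec:approx}

\subsection{Main results on $e$-variable-approximability}

\begin{definition}[\cite{PK}]
Let $\cP=\{\PP_\theta\}_{\theta\in\Theta}$, let $\cS\subseteq\Theta$ be at
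most countable, and let $\hat s:\mathcal X\to\cS$ be measurable. The family
$\cP$ is \emph{$e$-variable-approximable} from the \emph{net} $\cS$, with
\emph{estimator} $\hat s$ and \emph{factor} $C$, if $e_{\hat s(x)}(x)/C$ is
an $e$-variable for $\cP$ whenever each $e_s$, $s\in\cS$, is an $e$-variable
for $\{\PP_s\}$.
\end{definition}

Let the $\PP_\theta$ have densities $p_\theta$ with respect to a common
measure. Write the net as $\cS=\{s_j\}_{j\in J}$ with $J\subseteq\Z$, and put
$\QQ_j=\PP_{s_j}$ and $q_j=p_{s_j}$. Let $V$ be a real statistic, to be
thought of as an estimate of the index $j$. Define
\[
  W_j=\{x:|V(x)-j|\le1\},\qquad B_j=\{x:|V(x)-j|\le2\}.
\]
We assume that $q_j>0$ on $W_j$. When $\theta$ and $j$ are fixed, $L$ denotes
the likelihood ratio $p_\theta/q_j$ on $\{q_j>0\}$. Our aim is the inequality
\begin{equation}\label{eq:main}
  \EE_\theta\sum_{j\in J}e_j\,\II_{W_j}\le C
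  \quad\text{for all $\theta$ and all $e$-variables $e_j$ for $\{\QQ_j\}$.}
\end{equation}

\begin{lemma}\label{lem:overlap}
Let $c,\delta>0$. Suppose that for all $\theta$, $j$ and $x\in W_j$ there is
a measurable set $G\subseteq B_j\cap\{q_j>0\}$ such that
\[
  \QQ_j(G)\ge\delta\qquad\text{and}\qquad L\ge cL(x)\ \text{ on }G.
\]
Then \eqref{eq:main} holds with $C=5/(c\delta)$.
\end{lemma}

When $L$ is monotone, we can take for $G$ the part of $B_j$ on one side of
$x$.

\begin{lemma}\label{lem:monotone}
Let $\delta>0$. Suppose that the densities are positive, that every $L$ is a
monotone function of $V$, and that each $j\in J$ satisfies at least one of
the following conditions:
\begin{itemize}
\item[(a)] $\QQ_j(1\le V-j\le2)\ge\delta$ and
           $\QQ_j(-2\le V-j\le-1)\ge\delta$;
\item[(b)] $\QQ_j(\{x\})\ge\delta$ for every $x\in W_j$.
\end{itemize}
Then \eqref{eq:main} holds with $C=5/\delta$.
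\end{lemma}

\begin{theorem}\label{thm:main}
Inequality \eqref{eq:main} holds for each family below. The constant $C$ may
depend on $\alpha>0$ but does not depend on $n$. In the first row $n\ge4$ and
$m=\lfloor\sqrt n\rfloor$. Unless a range is shown, $J=\Z$.
\begin{center}
\small
\renewcommand{\arraystretch}{1.6}
\setlength{\tabcolsep}{4pt}
\begin{tabular}{llll}
family & net point $s_j$ & $T(x)$ & $V$\\ \hline
$\{\operatorname{Bin}(n,p)\}_{0<p<1}$ & $\sin^2\frac{\pi j}{2m}$, $0<j<m$
  & $x/n$ & $\frac{2m}{\pi}\arcsin\sqrt T$\\
$\{\mathcal U(\{0,\dots,\theta\})\}_{\theta\in\mathbb N}$ & $2^j$, $j\ge0$
  & $\max(x,1)$ & $1+\log_2T$\\
$\{\operatorname{Pois}(\lambda)\}_{\lambda>0}$ & $j^2$, $j\ge1$
  & $x$ & $\sqrt T$\\ \hline
$\{\mathcal U([0,\theta])\}_{\theta>0}$ & $2^j$ & $x$ & $1+\log_2T$\\
$\{\cN(\mu,1)^{\otimes n}\}_{\mu\in\R}$ & $\alpha j/\sqrt n$
  & $\frac1n\sum_kx_k$ & $\sqrt n\,T/\alpha$\\
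$\{\cN(0,\sigma^2)^{\otimes n}\}_{\sigma^2>0}$ & $(1+1/\sqrt n)^j$
  & $\|x\|^2/n$ & $\frac{\log T}{\log(1+1/\sqrt n)}$\\
$\{\operatorname{Cauchy}(\theta,1)\}_{\theta\in\R}$ & $j$ & $x$ & $T$
\end{tabular}
\end{center}
Consequently each family is $e$-variable-approximable from its net with
factor $C$. The estimator is $\hat s=2^{\lceil\log_2T\rceil}$ for the uniform
families and $\hat s=\operatorname{round}_\cS(T)$ for the others.

For $\{\cN(\theta,1)\}_{\theta\in\R}$ and
$\{\operatorname{Cauchy}(\theta,1)\}_{\theta\in\R}$ with the net $\Z$, any
estimator satisfying $|\hat s(x)-x|\le1$ may be used.
\end{theorem}

This contains \cite[Theorem 3]{PK}. The last sentence covers the estimators
$r^\varepsilon$ of that theorem, which may round either way within
$\varepsilon\le1/5$ of a half-integer.

\begin{remark}
A few endpoint conventions are needed in reading \cite[Theorem 3]{PK}.
\begin{itemize}
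\item A net must lie in the family, so we omit $\lambda=0$ and $p=1$. The
binomial range printed in \cite{PK}, $0<j<\sqrt n$, includes $p=1$ when $n$
is not a square. That point cannot be kept: for $n=5$ the outcome $4$ would
be rounded to it, and an $e$-variable for $\operatorname{Bin}(5,1)$ may be
infinite at $4$.
\item For $n\le3$ no binomial net point remains. The net $\{1/2\}$ then works
with $C=8$, since every outcome has probability at least $1/8$ under it.
\item For the discrete uniform family, our choice of $T$ sets $\hat s(0)=1$.
For the continuous families we discard the null set on which $V$ is
undefined.
\end{itemize}
\end{remark}

\subsection{Interpolating approximation}

\begin{corollary}
For each family in Theorem \ref{thm:main}, let $w_j$ be measurable
$[0,1]$-valued functions vanishing outside $W_j$, and let $e_j$ be
$e$-variables for $\{\QQ_j\}$. Then $C^{-1}\sum_je_jw_j$ is an $e$-variable
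for the family.
\end{corollary}

This follows from \eqref{eq:main} because $w_j\le\II_{W_j}$. It contains
\cite[Theorem 4]{PK}, which concerns $\cN(\theta,1)$ and
$\operatorname{Cauchy}(\theta,1)$ with trapezoidal weights supported on
$|x-j|\le\frac12+\varepsilon$, where $\varepsilon\le1/5$.

\section{Lower semicomputable approximations of the $\inf$-projection}
\label{sec:rand}

The next lemma is the standard trimming argument
(\cite[Theorem 4.1.1]{Gacs21}), which is also used in \cite{PK}. Its proof is
recalled in Appendix \ref{app:trim}.

\begin{lemma}\label{lem:trim}
If $g(x,y)\ge0$ is l.s.c.\ and $\EE_\PP g(X,y)\le C$ for all $\PP\in\cP$ and
all $y$, then $g(x,y)\le^\times\uut^\cP(x\mid y)$.
\end{lemma}

\begin{theorem}[{\cite[Theorem 5]{PK}}]
If a computable family $\cP$ is $e$-variable-approximable and its estimator
$\hat s$ is computable, then
\[
  \uut^\cP(x\mid y)=^\times\uut(x\mid\PP_{\hat s(x)},y).
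\]
\end{theorem}

\begin{proof}
The right-hand side is l.s.c., and its expectations over $\cP$ are bounded by
approximability with $e_s=\uut(\cdot\mid\PP_s,y)$. Lemma \ref{lem:trim} gives
one inequality. The other holds because $\PP_{\hat s(x)}\in\cP$.
\end{proof}

Rounding a real number is not computable. However, the indicator of an
effectively open set is l.s.c., and \eqref{eq:main} lets us use overlapping
open sets.

\begin{theorem}\label{thm:cont}
Let $\cP$ be any of the four continuous families in Theorem \ref{thm:main},
with $n$ fixed and $\alpha$ computable. On the domain of $V$, the function
$\uut^\cP$ is within a constant factor of an l.s.c.\ function, and
\[
  \uut^\cP(x\mid y)=^\times\uut(x\mid\QQ_{\lfloor V(x)\rfloor},y).
\]
\end{theorem}

\begin{proof}
The sets $\{|V-j|<1\}$ are effectively open and the measures $\QQ_j$ are
computable, uniformly in $j$. Hence
\[
  g(x,y)=\sum_{j\in\Z}\uut(x\mid\QQ_j,y)\,\II\{|V(x)-j|<1\}
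\]
is l.s.c. By \eqref{eq:main}, Lemma \ref{lem:trim} applies to it, and so
\[
  \uut^\cP(x\mid y)\le\uut(x\mid\QQ_{\lfloor V(x)\rfloor},y)
  \le g(x,y)\le^\times\uut^\cP(x\mid y).\qedhere
\]
\end{proof}

For $\cN(\theta,1)$ (take $n=\alpha=1$) and
$\operatorname{Cauchy}(\theta,1)$ we have $V(x)=x$, and Theorem
\ref{thm:cont} becomes \cite[Theorem 6]{PK}.

\section{Discussion}\label{sec:disc}

\subsection{The normalising factor}

The theorems of \cite{PK} assert the existence of a factor, and we obtain it
with the same uniformity in $n$. The divergence calculations of \cite{PK}
also yield numerical values. Our proof does so for the uniform, Cauchy and
normal location families. In the other three cases it uses a limit and leaves
the constant unevaluated. We do not claim to improve the factors.

\subsection{Further research}

Lemma \ref{lem:overlap} uses the one-dimensional parameter only to count
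overlaps. It would be interesting to see which multiparameter families admit
equally simple choices of the sets $G$.

\appendix

\section{Notation}

\begin{itemize}
\item $a\le^\times b$ means $a\le Kb$ for a constant $K$ independent of the
arguments; $a=^\times b$ means that this holds in both directions.
\item $\II_A$ and $\II\{\cdot\}$ are indicators, and $\EE_\theta$ is
expectation under $\PP_\theta$.
\item $\operatorname{round}_\cS(t)$ is a point of $\cS$ nearest to $t$, with
ties broken either way.
\item $\Phi$ is the standard normal distribution function, and $\Rightarrow$
is convergence in distribution.
\end{itemize}

\section{Proofs about $e$-variable-approximability}

\subsection{Proofs of lemmas}

\begin{proof}[Proof of Lemma \ref{lem:overlap}]
For every $x\in W_j$ we have
$\PP_\theta(B_j)\ge\int_GL\,{\rm d}\QQ_j\ge c\delta L(x)$. Therefore
\[
  \int_{W_j}e_j\,{\rm d}\PP_\theta=\int_{W_j}e_jL\,{\rm d}\QQ_j
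  \le\frac{\PP_\theta(B_j)}{c\delta}.
\]
No point lies in more than five of the sets $B_j$, so
$\sum_j\PP_\theta(B_j)\le5$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:monotone}]
Let $x\in W_j$. By monotonicity, $L\ge L(x)$ on one of the sets
$B_j\cap\{V\ge V(x)\}$ and $B_j\cap\{V\le V(x)\}$; call it $G$. This set
contains the point $x$ and one of the two events in (a), so
$\QQ_j(G)\ge\delta$. Apply Lemma \ref{lem:overlap} with $c=1$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

For the normal, Poisson and binomial families, $L$ has the form
$\exp(aT+b)$ and is therefore a monotone function of $V$. By Lemma
\ref{lem:monotone}, it suffices to check (a) or (b) with $\delta$ independent
of $j$ and $n$. In these four cases $X$ has distribution $\QQ_j$.

\begin{proof}[Normal distributions with fixed variance]
Here $V-j\sim\cN(0,\alpha^{-2})$, so (a) holds with
$\delta=\Phi(2\alpha)-\Phi(\alpha)$.
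\end{proof}

\begin{proof}[Normal distributions with zero mean]
For every $j$, the variable $V-j$ is distributed as
$\log(\chi^2_n/n)/\log(1+1/\sqrt n)$. This law has a positive density on
$\R$, and it tends to $\cN(0,2)$ as $n\to\infty$ by the central limit theorem
and the delta method. The two probabilities in (a) thus form positive
sequences with positive limits, so they are bounded away from zero.
\end{proof}

\begin{proof}[Poisson distributions]
As $j\to\infty$, the central limit theorem gives
\[
  V-j=\frac{(X-j^2)/j}{1+\sqrt X/j}\Rightarrow\cN(0,1/4).
\]
So (a) holds with a fixed $\delta$ for all but finitely many $j$. The
remaining sets $W_j$ consist of finitely many points of positive probability.
They satisfy (b) once $\delta$ is small enough.
\end{proof}

\begin{proof}[Binomial distributions]
The symmetry $x\mapsto n-x$ sends $V$ to $m-V$ and $\QQ_j$ to $\QQ_{m-j}$, so
we may assume $j\le m/2$. Put $s=s_j\le1/2$ and $\mu=ns$. Since
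$\sin(\pi t/2)\ge t$ on $[0,1]$, we have $\mu\ge nj^2/m^2\ge1$.

Take any sequence of pairs $(n,j)$ with $\mu\to\infty$. The variance
$\mu(1-s)$ tends to infinity, so $Z=(X-\mu)/\sqrt{\mu(1-s)}\Rightarrow\cN(0,1)$
by Lindeberg's central limit theorem. By the mean value theorem, for some
$\xi$ between $s$ and $X/n$,
\[
  V-j=\frac{m}{\pi\sqrt n}\sqrt{\frac{s(1-s)}{\xi(1-\xi)}}\;Z.
\]
Here $m/\sqrt n\to1$. Also $\xi/s\to1$ in probability, and hence
$(1-\xi)/(1-s)\to1$ because $s\le1/2$. Thus $V-j\Rightarrow\cN(0,\pi^{-2})$.
As the sequence was arbitrary, there are absolute constants $M\ge1$ and
$\delta>0$ such that (a) holds whenever $\mu\ge M$.

Now let $\mu<M$ and $x\in W_j$. Then $V(x)\le2j\le m$, so
$x\le n\sin^2(\pi j/m)\le4\mu<4M$. Using $\binom nx\ge n^x/x^x$ (with
$0^0=1$) and $1-s\ge4^{-s}$, we get
\[
  \QQ_j(\{x\})\ge\mu^xx^{-x}4^{-\mu}\ge(4M)^{-4M}4^{-M}.
\]
This is (b), after decreasing $\delta$ if necessary.
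\end{proof}

For the other three families we apply Lemma \ref{lem:overlap} directly.

\begin{proof}[Uniform distributions]
Let $x\in W_j$, that is, $2^{j-2}\le T(x)\le2^j$. Let $G$ be the set of sample
points in $[x/2,x]$. Then $G\subseteq B_j\cap\{q_j>0\}$. The ratio $L$ is
non-increasing on $\{q_j>0\}$, so $L\ge L(x)$ on $G$. In the continuous and
discrete cases respectively,
\[
  \QQ_j(G)=\frac{x/2}{2^j}\ge\frac18,\qquad
  \QQ_j(G)\ge\frac{(x+1)/2}{2^j+1}\ge\frac1{10}.
\]
Take $c=1$ and $\delta=1/10$.
\end{proof}

\begin{proof}[Cauchy distributions]
For $x\in W_j$ let $G=[x-1,x+1]\subseteq B_j$. If $|u-v|\le1$, then
$1+u^2\le3(1+v^2)$. So on $G$ each density of the family is within a factor
$3$ of its value at $x$, and $L\ge L(x)/9$. Also $q_j\ge1/(5\pi)$ on $B_j$.
Take $c=1/9$ and $\delta=2/(5\pi)$.
\end{proof}

\begin{proof}[The estimators]
It remains to check that $\hat s(x)=s_j$ implies $x\in W_j$, for then the
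selected $e$-variable is one term of the sum in \eqref{eq:main}. For the
uniform families, $j=\lceil V(x)\rceil-1$. For the others, $V$ is an
increasing function of $T$ that equals $i$ at $T=s_i$. If
$s_i\le T\le s_{i+1}$, both $V$ and $j$ lie in $[i,i+1]$. If $T$ lies beyond
an end of the net, then either $j=1$ and $V\in[0,1]$, or, in the binomial
case, $j=m-1$ and $V\in[m-1,m]$. Thus $|V(x)-j|\le1$ in every case. In the
last assertion of the theorem $V(x)=x$, and this inequality is the
hypothesis.
\end{proof}

\section{Proofs for randomness tests}\label{app:trim}

\begin{proof}[Proof of Lemma \ref{lem:trim}]
Take $g_k\uparrow g$ as in Section \ref{sec:comp} and an integer $N>C$. Put
\[
  f(x\mid\PP,y)=\frac1N\sup_k\Bigl(g_k(x,y)\,
  \II\{\EE_\PP g_k(X,y)<N\}\Bigr).
\]
The condition in the indicator is effectively open, uniformly in $k$, so $f$
is l.s.c. For fixed $\PP$ and $y$, the indices satisfying it form an initial
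segment, and monotone convergence gives $\EE_\PP f\le1$. Hence $f$ is a
uniform test. For $\PP\in\cP$ every index satisfies the condition, so
\[
  g(x,y)=Nf(x\mid\PP,y)\le^\times\uut(x\mid\PP,y)
\]
with a constant independent of $\PP$. Take the infimum over $\PP\in\cP$.
\end{proof}

\end{document}
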